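# More Fisher Information Can Hurt: Limits of Learning Networked Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error bound for network Lasso in networked exponential families deteriorates with the condition number $\kappa$ of the Fisher information. We determine, up to logarithmic factors, how much of this loss is unavoidable in the worst case over families. We consider a fixed dimension $d$ and a fully observed graph with two well-connected clusters of $m$ nodes. If $d\ge2$ and the weights have normalized within-cluster total variation at most $\tau$, the minimax mean squared error is $\min\{1,\,1/m+\tau+\min(\kappa^2\tau^2,\sqrt\kappa\,\tau)\}$. The term involving $\kappa$ does not occur for Gaussian families. We also find the rate of optimally tuned network Lasso. For $d\ge2$ it can be inconsistent even when the weights are exactly clustered, because of a Neyman–Scott bias.

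## 1 Introduction

Measurements from sensors, patients or documents often come with a graph that says which of them are alike. Jung [1] models such data by an exponential family whose weight vector varies little over the graph, and estimates the weights by the network Lasso (nLasso) [2]. The error bound in [1, Thm. 1] assumes that the Fisher information matrix (FIM) lies between $LI$ and $UI$. It requires cluster sizes that grow linearly with $U$.

The presence of $U$ is surprising. In a Gaussian model, more information can only help, since we are free to add noise. One might therefore hope to remove $U$ from the bound. One might also hope, as suggested in [1], that the bound survives when the weights are only approximately clustered. This paper determines how far both improvements can go.

Minimax rates for total variation (TV) denoising on graphs have been studied extensively under Gaussian noise [5, 6, 7]. For nLasso with general convex losses, [3, 4] give sufficient conditions for pooling the clusters. In contrast, we prove lower bounds that grow with $U/L$, together with matching upper bounds.

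The nearest earlier work is [8], which analyzes TV-penalized likelihood for scalar exponential families on lattices. Its lower bounds for smooth natural parameters are inherited from the Gaussian model. Robust estimation in scalar families under Hellinger loss is treated in [9]. We measure the error in the weights themselves, and the effects we find are absent from the Gaussian minimax problem.

Our constructions use two classical ideas. The first is that a mixture of populations can imitate a change of parameter. This is the Wahlund effect [11], and it also underlies lower bounds for contaminated data [12]. The second is the incidental parameter bias of Neyman and Scott [10].

**Contribution.** In fixed dimension, with all nodes observed, we obtain the following results.

- We find the minimax risk and the risk of optimally tuned nLasso on two well-connected clusters of equal size. Both are worst cases over families and are determined up to logarithmic factors.
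- For exactly clustered weights on such graphs and $d\ge2$, the cluster size needed by nLasso grows like $\sqrt{U/L}$ rather than $U/L$. At a fixed ratio of boundary weight to spectral gap, this exponent cannot be reduced.
- For $d\ge2$, we find the critical growth exponent of $U/L$ for consistent estimation on every connected graph with unit weights and bounded degree.

**Outline.** Sec. 2 fixes the model, Sec. 3 presents the hard families, and Sec. 4 recalls nLasso. Sec. 5 states the results. Sec. 6 gives an estimator that improves on nLasso at moderate condition numbers. All proofs are in Sec. 8.

**Notation.** We write $|\cdot|$ for the Euclidean norm and for cardinality. For a signal $z=(z_i)$ we put $\|z\|^2=\sum_i|z_i|^2$. Positive constants $c,C$, and those hidden in $\lesssim$ and $\gtrsim$, depend only on $d$ and on the constant $K$ introduced in Sec. 5.

## 2 Networked Exponential Families

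The graph has $N\ge2$ nodes, edge weights $A_{ij}\ge0$ and maximal weighted degree $\Delta$. At every node $i$ we observe a sufficient statistic $t_i\in\mathbb R^d$. The $t_i$ are independent with laws $P_{\bar w_i}$, where

$$P_w(dt)=\exp\big(w^Tt-\Phi(w)\big)\,\nu(dt).$$

The family is known and common to all nodes. The weights $\bar w_i\in\mathbb R^d$ are unknown. The noise $\varepsilon_i=t_i-\nabla\Phi(\bar w_i)$ is centered, and its covariance is the FIM $\nabla^2\Phi(\bar w_i)$.

The TV of a signal is $\|w\|_{\rm TV}=\sum_{\{i,j\}}A_{ij}|w_i-w_j|$. Given a partition into clusters, we split it as $\|w\|_{\rm in}+\|w\|_\partial$, the sums over edges within and between clusters. The loss of an estimate is

$${\rm MSE}(\hat w)=\|\hat w-\bar w\|^2/N .$$

## 3 Some Examples

The lower bounds use families of dimension one or two. We extend them to higher dimensions by appending independent standard Gaussian coordinates.

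### 3.1 Rare Events

Fix $R\ge8$ and $0<p\le1/64$. We construct a finitely supported family and three weights with

$$P_{v^0}=(1-p)P_v+pP_{v'}. \tag{1}$$

*Case $p\le R^{-2}$.* Let $\nu$ be counting measure on $\{0,R\}$. If $q=P_w(t=R)$, then $w=R^{-1}\log(q/(1-q))$. Choose $v,v',v^0$ so that $q$ equals $R^{-2}$, $1/2$ and $R^{-2}+p(1/2-R^{-2})$, respectively. Then

$$v^0-v\ge R^{-1}\log(1+pR^2/4)\ge pR/5 .$$

On $Q=[v,v']$ the Fisher information $R^2q(1-q)$ is at least $1/2$.

*Case $p>R^{-2}$.* Put $J=p^{-1/2}\in[8,R]$. Let $\nu$ be counting measure on the points $s_-=(-R,0)$, $s_0=0$ and $s_+=(R,J)$. The weight $w=(x,y)$ and the three probabilities are related by

$$Rx=\log(\pi_0/\pi_-),\qquad Jy=\log(\pi_-\pi_+/\pi_0^2).$$

Let $v$ and $v'$ have $(\pi_-,\pi_0,\pi_+)$ proportional to $(1,1,p)$ and $(p,1,1)$. They have the same $y$-coordinate. Their mixture (1) is proportional to $(1-p+p^2,\,1,\,p(2-p))$, which raises $Jy$ by an amount in $[1/2,\log2]$.

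All three weights lie in the box

$$Q=\{0\le Rx\le\log(1/p),\ \ \log p\le Jy\le\log 2p\}.$$

On $Q$ we have $\pi_0\ge1/4$ and $\pi_\pm\ge p/4$, so the FIM dominates $(p/16)(s_-s_-^T+s_+s_+^T)$. The matrix in parentheses has determinant $R^2J^2$ and trace at most $3R^2$. Hence the FIM dominates $I/48$.

In both cases the support lies in the $\ell_1$-ball of radius $2R$, the box $Q$ lies in $[-1,1]^d$, and

$$|v'-v|\le\frac{2\log R}{R},\qquad |v^0-v|^2\ge\frac{\min(p^2R^2,\,p)}{25}. \tag{2}$$

Thus a small change at a few nodes can imitate a change at every node.

### 3.2 Pairs of Half-Normal Variables

Fix $R\ge1$. Let $\zeta_1,\zeta_2$ be half-normal and $G\sim\mathcal N(0,I_2)$, all independent. Let $\nu$ be the law of $(R(\zeta_1-\zeta_2),\,\zeta_1+\zeta_2)+G$. With $h(s)=\log{\rm E}e^{s\zeta_1}$,

$$\Phi(x,y)=h(y+Rx)+h(y-Rx)+(x^2+y^2)/2 . \tag{3}$$

We have $h'(s)=s+\mu(-s)$, where $\mu$ is the standard normal hazard rate. Sampford [14] proved that $0<\mu'<1$ and $\mu''>0$ on $\mathbb R$. So $0<h''<1$ and $h'$ is strictly convex.

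It follows that $I\preceq\nabla^2\Phi\preceq3R^2I$, that $|\partial_x\Phi|\le3R^2|x|$, and that $\partial_y\Phi$ is 3-Lipschitz in $y$. With $c_0=h'(1)+h'(-1)-2h'(0)>0$, convexity of $h'$ gives

$$\partial_y\Phi(x,y)\ge\partial_y\Phi(0,\bar y)-3|y-\bar y|+c_0\mathbf 1\{\bar y=0,\ R|x|\ge1\}. \tag{4}$$

An error of size $1/R$ in $x$, of either sign, therefore shifts the score for $y$ by a constant in one direction.

For $d=1$ we use instead the family generated by a random sign times $R$ plus a standard Gaussian:

$$\Phi(y)=\log\cosh(Ry)+y^2/2. \tag{5}$$

Here $1\le\Phi''\le2R^2$ everywhere, and $\Phi''\le2$ on $[1,\infty)$.

## 4 Network Lasso

For $\lambda\ge0$, the nLasso estimate $\hat w^\lambda$ minimizes

$$F(w)=\sum_i\big(\Phi(w_i)-t_i^Tw_i\big)+\lambda\|w\|_{\rm TV}.$$

Our $\lambda$ is $N$ times that of [1]. Perturbing a single node, or translating all nodes together, gives

$$|t_i-\nabla\Phi(\hat w^\lambda_i)|\le\lambda\Delta,\qquad\sum_i\big(t_i-\nabla\Phi(\hat w^\lambda_i)\big)=0 . \tag{6}$$

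## 5 Analysis of the Estimation Error

Replacing $w$ by $\sqrt L\,w$, we may take $L=1$ and $U=\kappa$.

**Assumption 1.** For all $w\in\mathbb R^d$, we have $I\preceq\nabla^2\Phi(w)\preceq\kappa I$. We write $\mathcal F_\kappa$ for the set of such families.

**Assumption 2.** The graph consists of two clusters $\mathcal C_1,\mathcal C_2$ of $m\ge2$ nodes each. The Laplacian of each cluster has second smallest eigenvalue at least $\rho>0$, and $\Delta\le K\rho$ for some $K\ge1$. The total weight $B$ of the edges between the clusters satisfies $\beta:=B/\rho\le1/8$.

**Assumption 3.** For some $\tau\in[0,1]$, the true weights belong to $\mathcal W_\tau=\{w:\|w\|_{\rm in}\le\tau\rho N\}$.

Two expanders joined by light edges satisfy Assumption 2. By Lemma 5 below, this assumption implies the compatibility inequality of [1, Asspt. 3] with constants $4$ and $8B$. The case $\tau=0$ is the clustered model of [1].

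The minimax risk is

$$\mathcal R^*=\sup_{\Phi\in\mathcal F_\kappa}\ \inf_{\hat w}\ \sup_{\bar w\in\mathcal W_\tau}{\rm E}\,{\rm MSE}(\hat w).$$

We define $\mathcal R^{\rm nL}$ in the same way, with the infimum restricted to nLasso with an arbitrary data-dependent $\lambda$. Put $\Lambda=C_0\log(\kappa N)$, where $C_0=C_0(d)$ is sufficiently large, and

$$\bar\kappa=\begin{cases}\kappa,&d\ge2,\\ \min(\kappa,\tau^{-2/3}),&d=1.\end{cases}$$

**Theorem 1.** *Under Assumptions 1–3, let*

$$r^*=\min\Big\{1,\ \frac1m+\tau+\min\big(\sqrt{\bar\kappa}\,\tau,\ \bar\kappa^2\tau^2\big)\Big\},$$

$$r^{\rm nL}=\min\Big\{1,\ \frac1m+\min\big(\sqrt{\bar\kappa}\,\tau,\ (\bar\kappa^2+m)\tau^2\big)+\mathbf 1_{d\ge2}\frac{\kappa\beta^2}{m^2}\Big\}.$$

*Then*

$$\Lambda^{-6}r^*\lesssim\mathcal R^*\lesssim\Lambda r^*,\qquad\Lambda^{-6}r^{\rm nL}\lesssim\mathcal R^{\rm nL}\lesssim\Lambda r^{\rm nL}.$$

*The upper bound for nLasso is attained by a deterministic $\lambda$.*

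For $\tau=0$ the minimax rate is $1/m$. When $d\ge2$, nLasso pays the additional term $\kappa\beta^2/m^2$. Up to logarithms, it is therefore consistent exactly when $m\gg1+\beta\sqrt\kappa$, whereas [1, Thm. 1] requires $m\gg\kappa$. In this case the proof yields, with high probability, an estimate that is constant on each cluster. Its TV error, the loss used in [1], is then at most $2B\sqrt{\rm MSE}$.

For $\tau\ge m^{-3/4}$ the rates are as follows.

| Range of $\kappa$ | Minimax, $d\ge2$ | nLasso, $d\ge2$ | Minimax, $d=1$ | nLasso, $d=1$ |
|---|---|---|---|---|
| $[1,\tau^{-1/2}]$ | $\tau$ | $\sqrt\kappa\,\tau$ | $\tau$ | $\sqrt\kappa\,\tau$ |
| $[\tau^{-1/2},\tau^{-2/3}]$ | $\kappa^2\tau^2$ | $\sqrt\kappa\,\tau$ | $\kappa^2\tau^2$ | $\sqrt\kappa\,\tau$ |
| $[\tau^{-2/3},\tau^{-2}]$ | $\sqrt\kappa\,\tau$ | $\sqrt\kappa\,\tau$ | $\tau^{2/3}$ | $\tau^{2/3}$ |
| $[\tau^{-2},\infty)$ | $1$ | $1$ | $\tau^{2/3}$ | $\tau^{2/3}$ |

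A Gaussian family in $\mathcal F_\kappa$ reduces to $\kappa=1$ by adding noise. So the growth of the minimax rate beyond $\tau$ is a non-Gaussian effect.

The lower bounds come from two more precise statements. The first needs no cluster structure.

**Theorem 2.** *For every graph, $\kappa\ge1$ and $\tau\in[0,1]$, there is a family in $\mathcal F_\kappa$ for which every estimator satisfies*

$$\sup_{\|\bar w\|_{\rm TV}\le\tau\Delta N}{\rm E}\,{\rm MSE}(\hat w)\gtrsim\frac1N+\tau+\min\Big\{1,\ \frac{\sqrt{\bar\kappa}\,\tau}{\Lambda^2},\ \frac{\bar\kappa^2\tau^2}{\Lambda^6}\Big\}.$$

The second shows that the additional loss of nLasso persists even if $\lambda$ is chosen with knowledge of the true weights.

**Theorem 3.** *Under Assumption 2, let $\kappa\ge1$, $\tau\in[0,1]$ and*

$$\psi=\min\big\{1,\ \min(\sqrt{\bar\kappa}\,\tau,\ m\tau^2)+\mathbf 1_{d\ge2}\,\kappa\beta^2/m^2\big\}.$$

*Suppose that $\psi\ge C_1(1/m+\tau)$, where $C_1=C_1(d,K)$ is sufficiently large. Then for some $\Phi\in\mathcal F_\kappa$ and $\bar w\in\mathcal W_\tau$,*

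$${\rm P}\big\{{\rm MSE}(\hat w^\lambda)\ge c\psi\ \text{ for all }\lambda\ge0\big\}\ge1/2 .$$

The exponent at which consistency fails does not depend on the spectral gap.

**Corollary 4.** *Fix $d\ge2$ and $a,s>0$. Take any sequence of connected graphs with unit weights, degrees at most $K$, and $N\to\infty$. Let $\kappa=N^s$, and consider signals with $\|\bar w\|_{\rm TV}\le N^{1-a}$. If $s<2a$, the risk of suitably tuned nLasso tends to zero uniformly over these signals and over $\mathcal F_\kappa$. If $s>2a$, there are families in $\mathcal F_\kappa$ whose minimax risk stays bounded away from zero.*

## 6 A Pool-and-Project Method

The following estimator uses the two clusters, which form the unique minimum cut of the graph under Assumption 2.

**Algorithm 1.**

1. For each cluster, solve $\nabla\Phi(\hat v_l)=m^{-1}\sum_{i\in\mathcal C_l}t_i$.
2. For each node, solve $\nabla\Phi(\hat w_i^0)=t_i$.
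3. At node $i\in\mathcal C_l$, output the projection of $\hat v_l$ onto the ball of radius $\sqrt{2\Lambda}$ around $\hat w_i^0$.

We show below that its risk is at most $C(\Lambda/m+\sqrt\Lambda\,\tau+\kappa^2\tau^2)$. It thus attains the minimax rates in the first two rows of the table. In the last two rows they are attained by nLasso.

## 7 Conclusion

The upper bound on the FIM cannot simply be deleted from the theory of networked exponential families. For exactly clustered weights, its polynomial cost is specific to nLasso. For approximately clustered weights, it can affect every estimator. We have not determined the exact logarithmic factors, the dependence on $d$, or the rates for small training sets. On poorly connected graphs, such as chains, our upper and lower bounds match only in the critical exponent of Corollary 4.

## 8 Proofs

### 8.1 Helper Results

Let $\Pi z$ be the signal obtained by averaging $z$ over each cluster.

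**Lemma 5.** *Under Assumption 2, the edges leaving a set $T\subseteq\mathcal C_l$ with $|T|\le m/2$ have total weight at least $\rho|T|/2$. Every signal satisfies*

$$\sum_i|z_i-(\Pi z)_i|\le\frac2\rho\|z\|_{\rm in},\qquad\|z-\Pi z\|_\partial\le\frac14\|z\|_{\rm in},\qquad\|\Pi z\|_\partial\le\frac{2B\|z\|}{\sqrt N}.$$

*Proof.* By the Rayleigh quotient, the edges between $T$ and $\mathcal C_l\setminus T$ weigh at least $\rho|T|(m-|T|)/m$. So for indicator signals, the TV inside $\mathcal C_l$ is at least $(\rho/m)\sum_{i<j}|z_i-z_j|$, where the sum runs over $\mathcal C_l$. Integrating over level sets extends this to scalar signals. Averaging over one-dimensional projections extends it to vector signals.

The first displayed inequality now follows from the triangle inequality. The second follows from the first and $B\le\rho/8$. The third is Cauchy–Schwarz. ∎

Define the log-likelihood ratios

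$$\ell_i(a)=t_i^Ta-\Phi(\bar w_i+a)+\Phi(\bar w_i),\qquad a\in\mathbb R^d .$$

They satisfy $\ell_i(0)=0$, ${\rm E}e^{\ell_i(a)}=1$ and $I\preceq-\nabla^2\ell_i\preceq\kappa I$. Put $\gamma=2\sqrt{\kappa\Lambda}$.

**Lemma 6.** *Fix a partition of the nodes into blocks. Under Assumption 1, the following hold with probability at least $1-(\kappa N)^{-10}$.*

*(a) If $T$ is a block or a single node, the maximizer $a_T$ of $\sum_{i\in T}\ell_i$ satisfies $|T|\,|a_T|^2\le2\Lambda$. Moreover, $|\varepsilon_i|\le\gamma$ for all $i$.*

*(b) For every block $T$, signal $u$ and vector $a$,*

$$\sum_{i\in T}\ell_i(u_i)\le\Lambda+\gamma\sum_{i\in T}|u_i-a|.$$

*Proof.* Let $n=|T|$, $\ell=\sum_{i\in T}\ell_i$ and $\ell^*=\max\ell$. Strong convexity of $\Phi$ gives the affinity bound ${\rm E}e^{\ell(a)/2}\le e^{-n|a|^2/8}$, which is also used in [13]. On the other hand, $\ell(a)\ge\ell^*-n\kappa|a-a_T|^2/2$. Integrating $e^{\ell(a)/2}$ over $a$ yields

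$${\rm E}e^{\ell^*/2}\le(2\kappa)^{d/2}.$$

Thus $\ell^*\le\Lambda$ for all blocks and single nodes, except with probability at most $2N(2\kappa)^{d/2}e^{-\Lambda/2}$. On this event, strong concavity gives $n|a_T|^2/2\le\Lambda$.

Smoothness gives $|\nabla\ell_i(a)|^2\le2\kappa(\Lambda-\ell_i(a))$ on the same event. Taking $a=0$ proves $|\varepsilon_i|\le\gamma$. The inequality also shows that $f_i=\max(\ell_i,-\Lambda)$ is $\gamma$-Lipschitz. By strong concavity, $f_i(a)\le0$ whenever $|a|\ge3\sqrt\Lambda$.

For fixed $a$ we have

$${\rm E}\exp\sum_{i\in T}f_i(a)\le(1+e^{-\Lambda})^N\le e.$$

The ball of radius $3\sqrt\Lambda$ has a $1/(N\gamma)$-net with at most $(13N\Lambda\sqrt\kappa)^d$ points. Apply Markov's inequality at level $\Lambda-1$ to every net point and block. Outside a further event of probability at most $N(13N\Lambda\sqrt\kappa)^de^{2-\Lambda}$, we get $\sup_a\sum_{i\in T}f_i(a)\le\Lambda$.

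Part (b) follows from $\ell_i(u_i)\le f_i(a)+\gamma|u_i-a|$. For large $C_0$, the exceptional probabilities sum to at most $(\kappa N)^{-10}$. ∎

The next lemma makes the families of Sec. 3.1 satisfy the FIM bounds on all of $\mathbb R^d$.

**Lemma 7.** *Let $\Psi$ be the log-partition function of a family from Sec. 3.1, and put $\Gamma=\log(200N)$. There is a family with $cI\preceq\nabla^2\Phi\preceq C\Gamma^2R^2I$ everywhere whose law at each $w\in Q$ is within total variation distance $1/(10N)$ of the original law.*

*Proof.* Here $d\le2$. Write $Q=\prod_j[q_j^-,q_j^+]$, and let $\Phi=\Psi+\Omega$ with

$$\Omega(w)=\log\Big(1+e^{|w|^2/2}\sum_{j=1}^d\big[e^{\Gamma(R(w_j-q_j^+)-1)}+e^{\Gamma(R(q_j^--w_j)-1)}\big]\Big).$$

This is the log-Laplace transform of an atom at zero plus a positive combination of the measures $\mathcal N(\pm\Gamma Re_j,I)$. Adding $\Omega$ therefore adds an independent variable to the statistic. At weight $w$, this variable is zero with probability $1-\pi(w)$, and otherwise follows a mixture of the laws $\mathcal N(w\pm\Gamma Re_j,I)$. Consequently,

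$$\pi I\preceq\nabla^2\Omega\preceq\big(1+2\Gamma^2R^2+2\pi(1-\pi)|w|^2\big)I .$$

On $Q$ we have $\pi\le4e^{1-\Gamma}\le1/(10N)$, which proves the claim on the laws.

Let $Q^+$ be $Q$ enlarged by $1/R$ in each coordinate. Moving from a point of $Q^+$ to its nearest point in $Q$ changes each probability of the original family by a factor at most $e^4$. Hence $\nabla^2\Psi\succeq e^{-4}I/48$ on $Q^+$, and $|w|$ is bounded there. Outside $Q^+$ we have $1-\pi\le\min(1/2,e^{-|w|^2/2})$. Since $\nabla^2\Psi\preceq4R^2I$ everywhere, both FIM bounds follow. ∎

### 8.2 Upper Bounds

We work on events of probability at least $1-(\kappa N)^{-10}$, using the clusters as blocks in Lemma 6. The exceptional event contributes $O(1/N)$ to each risk. Indeed, (6) bounds the nLasso error at node $i$ by $|\varepsilon_i|+\lambda\Delta$, and all choices below have $\lambda\Delta\lesssim\kappa N\Lambda$. The error of Algorithm 1 is at most $|\varepsilon_i|+\sqrt{2\Lambda}$. Assumption 1 makes $\varepsilon_i$ sub-Gaussian with ${\rm E}|\varepsilon_i|^4\lesssim\kappa^2$, so Cauchy–Schwarz gives the claim.

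**No penalty.** For $\lambda=0$, Lemma 6(a) gives ${\rm MSE}\le2\Lambda$.

**Moderate penalty.** Take $\lambda=4\gamma/\rho$ and $z=\hat w^\lambda-\bar w$. Strong convexity gives $\|z\|^2/2\le F(\bar w)-F(\hat w^\lambda)$. By Lemma 6(b) and the triangle inequality,

$$\tfrac12\|z\|^2\le2\Lambda+\gamma\sum_i|z_i-(\Pi z)_i|+\lambda\big(2\tau\rho N-\|z\|_{\rm in}+\|z\|_\partial\big). \tag{7}$$

By Lemma 5, the right side is at most $2\Lambda+8\gamma\tau N+8\gamma\beta\|z\|/\sqrt N$. Therefore

$$\|z\|^2/N\lesssim\Lambda/m+\gamma\tau+\gamma^2\beta^2/m^2, \tag{8}$$

and so

$${\rm MSE}\lesssim\Lambda\big(1/m+\sqrt\kappa\,\tau+\kappa\beta^2/m^2\big). \tag{9}$$

**Algorithm 1.** Let $v_l$ be the average of $\bar w$ over $\mathcal C_l$, and let $\delta=\bar w-\Pi\bar w$. Lemma 5 gives $\sum_i|\delta_i|\le2\tau N$. The maximizer $a_l$ of $\sum_{i\in\mathcal C_l}\ell_i$ satisfies

$$\sum_{i\in\mathcal C_l}\nabla\Phi(v_l+\delta_i+a_l)=m\nabla\Phi(\hat v_l).$$

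Assumption 1 then yields $|\hat v_l-v_l-a_l|\le4\kappa\tau$, and hence

$$|\hat v_l-v_l|\le\sqrt{2\Lambda/m}+4\kappa\tau. \tag{10}$$

The ball in step 3 contains $\bar w_i$. So the error at node $i\in\mathcal C_l$ is at most $\min(|\hat v_l-\bar w_i|,\,2\sqrt{2\Lambda})$. Its square is at most $2|\hat v_l-v_l|^2+4\sqrt{2\Lambda}\,|\delta_i|$. Summing gives

$${\rm MSE}\lesssim\Lambda/m+\sqrt\Lambda\,\tau+\kappa^2\tau^2. \tag{11}$$

**Large penalty.** Take $\lambda=6(\gamma+\kappa\tau N)/\rho$. Within a cluster $|\bar w_i-\bar w_j|\le2\tau N$, so

$$|t_i-(\Pi t)_i|\le2\gamma+2\kappa\tau N=\lambda\rho/3 .$$

Replace any signal $w$ by $\Pi w$. By Jensen's inequality, $\sum_i\Phi(w_i)$ does not increase. By Lemma 5, the linear term of $F$ increases by at most $\frac23\lambda\|w\|_{\rm in}$ and the boundary penalty by at most $\frac14\lambda\|w\|_{\rm in}$. The interior penalty falls by $\lambda\|w\|_{\rm in}$. Hence $\hat w^\lambda$ is constant on each cluster.

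Translating one cluster shows that its value is within $\lambda B/m$ of $\hat v_l$. Using (10) and $\|\delta\|^2\le4\tau^2N^2$, we obtain

$${\rm MSE}\lesssim\Lambda\big(1/m+(\kappa^2+m)\tau^2+\kappa\beta^2/m^2\big). \tag{12}$$

**Dimension one.** Let $\eta^2=\Lambda\max(1/m,\tau^{2/3})$, $\gamma'=\Lambda/\eta$ and $\lambda=4\gamma'/\rho$. Define

$$\xi_i^\pm=\max\big(\pm\ell_i'(\pm\eta),\,-\gamma'\big).$$

Strong concavity gives $\pm\eta\ell_i'(\pm\eta)\le\ell_i(\pm\eta)-\eta^2/2$. Since $\eta^2\le\Lambda$,

$${\rm E}e^{\eta\xi_i^\pm}\le e^{-\eta^2/2}+e^{-\Lambda}\le e^{-\eta^2/2}(1+1/N).$$

By Markov's inequality, outside an event of probability at most $4Ne^{-\Lambda}+4e^{1-\Lambda/2}$, we have $|\xi_i^\pm|\le\gamma'$ for all $i$ and $\sum_{i\in\mathcal C_l}\xi_i^\pm\le0$ for both clusters.

Let $u=\hat w^\lambda-\bar w$, let $u'$ be $u$ clipped to $[-\eta,\eta]$, and put $z=u-u'$. Concavity gives

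$$\sum_i\big(\ell_i(u_i)-\ell_i(u_i')\big)\le\sum_i\big(\xi_i^+(z_i)_++\xi_i^-(z_i)_-\big)\le\gamma'\sum_i|z_i-(\Pi z)_i| .$$

For the last step, subtract $((\Pi z)_i)_\pm$ from $(z_i)_\pm$ and use that the cluster sums of $\xi^\pm$ are nonpositive.

Both $u'_i$ and $z_i$ are nondecreasing functions of $u_i$, so $\|u\|_{\rm in}=\|u'\|_{\rm in}+\|z\|_{\rm in}$. The inequality $\|z\|^2/2\le F(\bar w+u')-F(\bar w+u)$ therefore gives (7), and hence (8), with $\gamma'$ in place of $\gamma$. Since $|u_i|\le\eta+|z_i|$,

$${\rm MSE}\lesssim\Lambda\big(1/m+\tau^{2/3}\big)\qquad(d=1). \tag{13}$$

### 8.3 Proof of Theorem 2

It suffices to obtain the terms with separate families and then take the worse family. In the standard Gaussian family, constant signals give risk at least $1/N$. Next, let $\lfloor\tau N\rfloor$ fixed nodes take independent uniform values in $\{0,e_1\}$, and set the others to zero. These signals are admissible, and each selected node has Bayes risk at least $c$. This gives the bound $c(1/N+\tau)$.

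For the last term, assume $\tau>0$ and put $R=c_2\sqrt{\bar\kappa}/\Lambda$, with $c_2$ a small constant. If $R<8$, that term is $O(\tau)$ and we are done. Otherwise set

$$p=\min\Big\{\frac1{64},\ \frac{\tau R}{20\log R}\Big\}.$$

When $d=1$ we have $pR^2\le\tau R^3\le1$, so the one-dimensional case of Sec. 3.1 applies. Take the family from Lemma 7 and consider two hypotheses.

- Under $H_0$, every node has weight $v^0$.
- Under $H_1$, each node independently has weight $v'$ with probability $p$, and weight $v$ otherwise.

By (1) and Lemma 7, the two laws of the data are within total variation distance $1/5$. Under $H_1$, with probability at least $9/10$, at most $10pN\le N/4$ nodes have weight $v'$. Call this event $\mathcal A$. On $\mathcal A$, (2) gives $\|\bar w\|_{\rm TV}\le\tau\Delta N$.

Let $D=|v^0-v|$, and let $\mathcal E$ be the event that at least half of the $\hat w_i$ lie within $D/2$ of $v^0$. The loss is at least $D^2/16$ on $\mathcal E^c$ under $H_0$, and on $\mathcal E\cap\mathcal A$ under $H_1$. The probabilities of these two events sum to at least $7/10$. The worst-case risk is therefore at least $cD^2$, and (2) gives

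$$D^2\gtrsim\min\Big\{1,\ \frac{\tau R}{\Lambda},\ \frac{\tau^2R^4}{\Lambda^2}\Big\}.$$

Finally, multiply the statistic by a constant larger than one so that the FIM dominates $I$. This divides the weights by the same constant, so the signals remain admissible. For small $c_2$, the resulting family belongs to $\mathcal F_\kappa$. ∎

### 8.4 Proof of Theorem 3

The hypothesis on $\psi$ makes $m$ and $\bar\kappa$ as large as we need. Put $R=\sqrt{\bar\kappa/3}$. Use family (3) if $d\ge2$ and family (5) if $d=1$.

Let $e_y$ be the unit vector of the $y$-coordinate. We take $\bar w_i=He_y$ on a set $S\subseteq\mathcal C_1$ and $\bar w_i=0$ elsewhere, with $S$ and $H\ge80$ chosen below. Write $u=\hat w^\lambda-\bar w$ and

$$r_i=t_{i,y}-\partial_y\Phi(\hat w_i^\lambda).$$

None of the probabilistic events below depends on $\lambda$.

**Small penalties: $\lambda\le R/(4\Delta)$.** First let $d\ge2$, and let $n_1$ count the nodes $i\in\mathcal C_2$ with $|t_{i,x}|\ge4R$. Each node of $\mathcal C_2$ is counted with probability at least

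$$p_0=\tfrac12{\rm P}\{|\zeta_1-\zeta_2|\ge4\}>0.$$

At a counted node, (6) gives $|\partial_x\Phi(\hat w_i^\lambda)|\ge3R$. The $x$-coordinate of $\hat w_i^\lambda$ then has modulus at least $1/R$. Combining (4) and (6),

$$0=\sum_ir_i\le\sum_i\varepsilon_{i,y}+3\sum_i|u_i|-c_0n_1 .$$

The $\varepsilon_{i,y}$ have variance at most 3. By Chebyshev's inequality, with probability at least $4/5$ we have both $n_1\ge p_0m/2$ and $\sum_i\varepsilon_{i,y}\le c_0p_0m/4$. Then $\sum_i|u_i|\gtrsim m$, so ${\rm MSE}\gtrsim1$.

If $d=1$, then with probability at least $4/5$, at least $m/4$ nodes of $\mathcal C_2$ have $|t_i|\ge R$. At these nodes, (6) gives $|u_i|\ge3/(8R)$. Hence ${\rm MSE}\gtrsim1/\bar\kappa\ge\sqrt{\bar\kappa}\,\tau\ge\psi$.

**Large penalties: $\lambda>R/(4\Delta)$.** Let $Z=\{i:|u_i|>H/4\}$ and $T=S\setminus Z$. Let $W$ be the weight of the edges leaving $T$, and let $W_Z$ be the weight of those ending in $Z$. Along each of the other leaving edges, the difference of the estimates is within $H/2$ of $He_y$. Its cosine with $e_y$ is thus at least $1/2$.

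Move the estimate on $T$ in the direction $-e_y$. The one-sided derivative of $F$ is nonnegative, so

$$\lambda\big(\tfrac12W-\tfrac32W_Z\big)\le\sum_{i\in T}r_i\le\sum_{i\in T}\big(\varepsilon_{i,y}+3|u_i|\big). \tag{14}$$

The second inequality follows from (4) for $d\ge2$, and from $\Phi''\le2$ on $[1,\infty)$ for $d=1$. We now choose $S$ and $H$ according to which summand in $\psi$ is larger.

*Case 1: $d\ge2$ and $\kappa\beta^2/m^2$ is the larger summand.* Take $S=\mathcal C_1$ and $H=4m$, so that $\bar w\in\mathcal W_0$. If $Z\ne\emptyset$, then ${\rm MSE}\ge1$. Otherwise (14) gives

$$3\sum_{i\in\mathcal C_1}|u_i|\ge\frac{R\beta}{8K}-\sum_{i\in\mathcal C_1}\varepsilon_{i,y}.$$

The last sum is at most $6\sqrt m$ with probability at least $9/10$. Since $\kappa\beta^2\ge C_1m/2$, we obtain ${\rm MSE}\gtrsim\kappa\beta^2/m^2\ge\psi/2$.

*Case 2: $\min(\sqrt{\bar\kappa}\,\tau,m\tau^2)$ is the larger summand.* Then $\min(\sqrt{\bar\kappa},m\tau)\ge C_1/2$. Put

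$$H=\min\Big(\frac R{64K},\frac{\tau m}K\Big)\ge80,\qquad k=\Big\lfloor\frac{\tau m}{KH}\Big\rfloor\in[1,m/2],$$

and let $S$ consist of any $k$ nodes of $\mathcal C_1$. Then $\|\bar w\|_{\rm in}\le kH\Delta\le\tau\rho m$, so $\bar w\in\mathcal W_\tau$.

By Markov's inequality, $\sum_{i\in S}|\varepsilon_{i,y}|\le20k$ with probability at least $9/10$. On this event, the right side of (14) is at most $kH$.

Suppose that $|Z|\le k/(32K)$. Then $|T|\ge k/2$, so $W\ge\rho k/4$ by Lemma 5, while $W_Z\le\Delta|Z|\le\rho k/32$. The left side of (14) is then at least

$$\lambda\rho k/16>kR/(64K)\ge kH,$$

a contradiction. Hence $|Z|>k/(32K)$, and ${\rm MSE}\gtrsim kH^2/N\gtrsim\tau H\gtrsim\psi$.

In either case, the events for small and large penalties hold together with probability at least $7/10$. ∎

### 8.5 Proof of Theorem 1

*Lower bounds.* Theorem 2, applied with $\tau/K$, gives $\mathcal R^{\rm nL}\ge\mathcal R^*\gtrsim\Lambda^{-6}r^*$. Moreover, $r^{\rm nL}\le r^*+\psi$. If $\psi\ge C_1(1/m+\tau)$, Theorem 3 gives $\mathcal R^{\rm nL}\gtrsim\psi$. Otherwise $\psi\lesssim r^*$. This proves both lower bounds.

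*Upper bound for nLasso.* The choice $\lambda=0$ accounts for the cap at one. For $d\ge2$, take the better of (9) and (12). For $d=1$, use (13) if $\kappa\ge\tau^{-2/3}$ or $\tau\le m^{-3/2}$. In the remaining case,

$$\kappa/m^2\le1/m+\kappa^2\tau^2\qquad\text{and}\qquad\kappa^2\tau^2\le\sqrt\kappa\,\tau,$$

so the boundary term in (9) and (12) is absorbed by the other terms.

*Upper bound for the minimax risk.* Running nLasso after deleting the edges between the clusters gives (9) with $\beta=0$. Take the best of this estimator, Algorithm 1 with bound (11), the choice $\lambda=0$ and, when $d=1$, the estimator in (13). ∎

### 8.6 Proof of Corollary 4

For $s>2a$, apply Theorem 2 with $\tau=N^{-a}/\Delta$.

For $s<2a$, order the nodes by depth-first search, as in [7]. The search traverses each tree edge at most twice, so $\sum_i|u_{i+1}-u_i|\le2\|u\|_{\rm TV}$ for every signal $u$. Cut this ordering into $\lceil N/g\rceil$ consecutive blocks of at most $g$ nodes. Applying Lemma 6(b) with the block averages gives

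$$\sum_i\ell_i(u_i)\le\Lambda\lceil N/g\rceil+2g\gamma\|u\|_{\rm TV}.$$

Take $\lambda=2g\gamma$ and $u=\hat w^\lambda-\bar w$. Strong convexity and the triangle inequality yield

$$\tfrac12\|u\|^2\le\Lambda\lceil N/g\rceil+2\lambda\|\bar w\|_{\rm TV}.$$

Choose $g=\lceil N^\theta\rceil$ with $0<\theta<\min(1,a-s/2)$. Treating the exceptional event as in Sec. 8.2, we obtain

$${\rm E}\,{\rm MSE}\lesssim\Lambda N^{-\theta}+\sqrt\Lambda\,N^{\theta+s/2-a}\longrightarrow0 .\qquad∎$$
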